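# On Every-Step Superlinear Convergence of Conjugate Direction Methods With and Without Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Best and Ritter mixes regular steps, which construct conjugate directions, with accelerating steps. We ask which periodic mixtures converge superlinearly at every step. The method is taken without its safeguards, with exact line searches in the regular steps, and with a fixed set of active constraints leaving $q\ge2$ degrees of freedom. The objective is real analytic, has a bounded and uniformly positive definite Hessian, and has a nonzero third derivative at the minimizer. Then no acceleration is needed: from almost every initial point and initial basis, regular steps alone converge with Q-order exactly the positive root of $\lambda^q=\lambda+1$. A combinatorial condition on the mixture is necessary and sufficient for every-step superlinear convergence, on all such functions, from almost all starts near the minimizer. The $(q+1)$-step cubic mixture violates the condition. The alternating mixture satisfies it, and its exact orders are found, also for unit stepsizes.

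## 1. Introduction

In [7] McCormick and Ritter contrast methods of conjugate directions, for which they obtain an $n$-step superlinear rate, with quasi-Newton methods, which are superlinear at every step. Later work narrows the gap by changing the method. Best [1] converts a conjugate direction method into a quasi-Newton method. Ritter [11] and Best and Ritter [2] insert accelerating steps among regular steps that go back to Zoutendijk's projection method [15].

Theorem 6 of [2] shows that alternating the two kinds of step makes every step superlinear, provided that the accelerating steps never do much better than predicted. The authors expect a one-step superlinear rate in most cases, but the proviso is not verified there.

In this paper we ask whether the accelerating steps are needed for this rate at all, and which periodic mixtures have it. We treat the iteration of [2] with a fixed active set and without safeguards. Regular steps use exact line searches unless otherwise stated. For a real analytic function with bounded, uniformly positive definite Hessian and nonzero third derivative at the minimizer, the answers are as follows.

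1. Regular steps alone are one-step superlinear from almost every initial point and basis. Their Q-order is the positive root of $\lambda^q=\lambda+1$, where $q\ge2$ is the number of degrees of freedom (Theorem 4).
2. Every *nonresonant* mixture, as defined in Section 3, is one-step superlinear from almost every start near the minimizer. We determine its orders and asymptotic error constants (Theorem 3). For the alternating mixture the proviso of [2] holds from almost every such start, also with unit stepsizes (Theorem 5).
3. Every resonant mixture fails to be one-step superlinear for some such function, on an open set of starts (Theorem 6). Thus acceleration can destroy the property.

Multistep error bounds and R-orders for variable metric methods are classical [9], [12], [13], and our upper bound (Theorem 1) is of the same kind. Such bounds do not determine a Q-order. Indeed, BFGS with exact line searches can have Q-order one [6]; see also [14]. Passing from R-order to Q-order normally requires a lower bound on the errors as well [8].

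We obtain the lower bound by constructing one run that satisfies it and then transferring it to almost all runs with plurisubharmonic functions. The normalized logarithm used for this is modeled on the Green function of a superattracting fixed point [4]. Almost-everywhere R-superlinear rates have recently been proved for cyclic steepest descent on quadratics [3]. We know of no earlier result giving a one-step order for an unaccelerated conjugate direction method of this type in arbitrary dimension.

## 2. Notation, Formulation of the Problem

While the same $p$ independent linear constraints on $n$ variables remain active, the iterates of [2] lie in an affine set of dimension $q=n-p$. Only the components of the gradients parallel to this set affect the steps. We therefore use orthonormal coordinates on the set and minimize a function $F$ on $E^q$, with $q\ge2$.

A prime denotes transposition. We write $g_j=\nabla F(x_j)$, and $G(x)$ for the Hessian. The origin is placed at the minimizer, and
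$$G=G(0),\qquad e_j=\|x_j\|.$$
A run is *one-step superlinear* if $e_j\neq0$ for all $j$ and $e_{j+1}/e_j\to0$. A subsequence of steps has *order* $\lambda$ if $\log e_{j+1}/\log e_j\to\lambda$ along it. When the whole sequence has order $\lambda$, this is its exact Q-order.

*Assumption I.* $F$ is twice continuously differentiable, the eigenvalues of $G(x)$ lie in a fixed interval $[\mu,\eta]$ with $\mu>0$, and $G(x)$ is Lipschitz continuous near $0$.

*Assumption II.* Assumption I holds, $F$ is real analytic on $E^q$, and the symmetric trilinear form $T=F'''(0)$ is not zero.

Assumption I is in force throughout. It gives $G(x)-G=O(\|x\|)$ on all of $E^q$.

## 3. Description of the Iteration and of the Mixtures

A *mixture* is a nonempty set $J$ of integers with period $L$. Step $j$ is regular if $j\in J$ and accelerating otherwise. The data at step $j$ are $x_j$ and a nonsingular matrix
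$$C_j=D_j^{-1}=[c_{1j},\dots,c_{qj}],\qquad D_j'=[d_{1j},\dots,d_{qj}].$$
We call $(x_0,C_0)$ the *starting pair*. "Almost every" refers to Lebesgue measure on these pairs.

The regular steps use the columns $1,2,\dots,q,1,\dots$ in rotation. Let $m(j)$ be the column used by the first regular step at or after $j$, with $m(0)=1$. Put
$$p_j=c_{m(j),j}/\|c_{m(j),j}\|,\qquad v_{ij}=c_{ij}'g_j.$$
Each step has the form $x_{j+1}=x_j-h_j$. We write
$$G_j=\int_0^1G(x_j-sh_j)\,ds,\qquad \gamma_j=p_j'G_jp_j,$$
so that $g_j-g_{j+1}=G_jh_j$.

*Accelerating step.* Set $h_j=\sum_i v_{ij}c_{ij}/\|c_{ij}\|$ and $D_{j+1}=D_j$.

*Regular step.* Let $h_j$ be the multiple of $p_j$ for which $p_j'g_{j+1}=0$; thus $h_j=(p_j'g_j/\gamma_j)p_j$. Replace column $m(j)$ of $D_j'$ by $G_jp_j$.

The new column is $\pm(g_j-g_{j+1})/\|h_j\|$, or the limiting value of this quotient if $h_j=0$. The signs of the columns have no effect on the points $x_j$.

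*Variant U.* Here $J$ is the set of even integers, and the regular steps take the unit stepsize of [2], that is, $h_j=v_{m(j),j}\,p_j$. No line search is made. The results of Sections 4–6 include this variant.

Let $r(j)$ be the $q$th latest regular index not exceeding $j$. It dates the oldest gradient difference in $D_{j+1}$. Let $\nu(j)$ be the latest accelerating index in $(r(j),j]$, or $r(j)+1$ if there is none. Both functions are nondecreasing, and $r(j)<\nu(j)\le j$. With $W=qL$, the pattern of steps and columns has period $W$, and $r(j-1)\ge j-W$.

*Definition.* A column is *free* if some regular step using it is followed immediately either by an accelerating step or by $q$ consecutive regular steps. A mixture is *nonresonant* if every column is free, and *resonant* otherwise.

The mixture $J=\mathbb Z$ is nonresonant. Now suppose that a period consists of $k$ regular steps followed by one or more accelerating steps. Number the regular steps of a period $0,\dots,k-1$. A given column occupies a full residue class of these positions modulo $\gcd(k,q)$. It is free exactly when this class contains $k-1$ or a position smaller than $k-q$. Hence such a mixture is nonresonant if and only if
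$$k>q\quad\text{or}\quad\gcd(k,q)=1.$$
Alternation has $k=1$ and is nonresonant. The $(q+1)$-step cubic mixture of [2] has $k=q$ and is resonant.

Two constructions will use *prepared runs*. Such a run begins at index $-q$ with $q$ exact regular steps on columns $1,\dots,q$, and follows $J$ from index $0$ on. For Variant U it keeps exact line searches until some positive multiple of $W$. The functions $r$ and $\nu$ then refer to the steps actually taken. Section 4 and Lemma 5 apply to prepared runs with the same proofs.

## 4. Error Estimates and Convergence

Constants, whether written $K$ or implied by $O(\cdot)$, are independent of $j$. They are also uniform when the starting pair varies in a compact set.

**LEMMA 1.** *The matrices $C_j$ and $D_j$ are bounded, $h_j=O(e_j)$, and $e_{j+1}=O(e_j)$. If $J=\mathbb Z$, then $x_j\to0$ from every starting pair.*

*Proof.* The first $W$ steps depend continuously on the starting pair. For later $j$, let $t_1<\dots<t_q$ be the last $q$ regular indices before $j$, and put $P=[p_{t_1},\dots,p_{t_q}]$. The columns of $D_j'$ are the vectors $G_{t_l}p_{t_l}$, which have norm at most $\eta$. The number $p_{t_k}'G_{t_l}p_{t_l}$ is zero for $l<k$ and at least $\mu$ for $l=k$. Thus
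$$|\det P|\,|\det D_j|\ge\mu^q.$$
Hence $P^{-1}$ and $C_j$ are bounded. The estimates for $h_j$ and $e_{j+1}$ follow from the formulas for the steps.

If $J=\mathbb Z$, then $F(x_j)-F(x_{j+1})\ge\frac\mu2\|h_j\|^2$, so $h_j\to0$. For $j-q\le l<j$ we get $p_l'g_j=p_l'(g_j-g_{l+1})\to0$. Since $P^{-1}$ is bounded, $g_j\to0$. ∎

The departure of column $i$ from exact conjugacy and scaling is measured by
$$w_{ij}=G_jc_{ij}-\|c_{ij}\|d_{ij}.$$
Let $t(i,j)$ be the last regular index before $j$ that uses column $i$. Put $\rho_j=e_je_{j-2q}$ if $j$ is a regular step with unit stepsize, and $\rho_j=0$ otherwise. Estimates are asserted whenever the indices occurring in them belong to the run. Part (b) of the next lemma refines Theorem 2 of [2].

**LEMMA 2.** (a) *If step $j$ is regular, then $c_{i,j+1}=c_{ij}-(w_{ij}'p_j/\gamma_j)p_j$ for all $i$.*

(b) *Let $t=t(i,j)$, and put*
$$\xi=\sum_l\big[p_t'(G_t-G_l)p_l\big]\,c_{m(l),j},$$
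*where the sum is over the regular indices $l$ with $t<l<j$. Then*
$$\gamma_tw_{ij}=-(G_t-G_j)p_t+G_j\xi-(p_t'\xi)G_tp_t+O(\|\xi\|^2).\tag{1}$$
*In particular, $w_{ij}=O(e_t)$.*

(c) *If step $j$ is accelerating, then $v_{i,j+1}=-w_{ij}'h_j$ for all $i$. If it is an exact regular step, then*
$$v_{m(j),j+1}=0,\qquad v_{i,j+1}=v_{ij}-w_{ij}'h_j\quad(i\ne m(j)).$$
*With the unit stepsize these two equations hold up to $O(\rho_j)$.*

*Proof.* (a) The stated vectors are dual to the new columns of $D_{j+1}'$. Indeed, $d_{kj}'p_j=0$ for $k\neq m(j)$, and
$$p_j'G_jc_{ij}-w_{ij}'p_j=\|c_{ij}\|d_{ij}'p_j,$$
which is $1$ for $i=m(j)$ and $0$ otherwise.

(b) Expand $p_t=\sum_k(p_t'd_{kj})c_{kj}$. The coefficient of $c_{ij}$ is $\gamma_t$. Any other column that has not been replaced since step $t$ has coefficient zero. A column replaced at a step $l>t$ has coefficient
$$p_t'G_lp_l=-p_t'(G_t-G_l)p_l,$$
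because $p_l'G_tp_t=0$. Therefore $\gamma_tc_{ij}=p_t+\xi$, and
$$\gamma_tw_{ij}=G_j(p_t+\xi)-\|p_t+\xi\|\,G_tp_t.$$
Expanding the norm gives (1). By Lemma 1, $G_l-G=O(e_t)$ for $t\le l\le j$, which gives the last assertion.

(c) For every step,
$$c_{ij}'g_{j+1}=v_{ij}-\|c_{ij}\|d_{ij}'h_j-w_{ij}'h_j.$$
In an accelerating step the first two terms on the right cancel. In a regular step, $d_{ij}'h_j=0$ for $i\ne m(j)$, and by (a) each column changes by a bounded multiple of $p_j$. An exact search gives $p_j'g_{j+1}=0$, and the equations follow. With the unit stepsize the first two terms cancel for $i=m(j)$, so (b) gives $p_j'g_{j+1}=O(\rho_j)$. ∎

These formulas give one estimate for both kinds of step.

**THEOREM 1.** *Under Assumption I, every mixture satisfies*
$$e_{j+1}\le K\max\{e_{r(j)}e_{\nu(j)},\ \rho_j\}.$$

*Proof.* Let $t_i=t(i,j+1)$. Let $\nu_i$ be the last accelerating index in $(t_i,j]$, or $t_i+1$ if there is none. By Lemma 2,
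$$v_{i,j+1}=-\sum_{l=\nu_i}^{j}w_{il}'h_l+O(\rho_j)=O(e_{t_i}e_{\nu_i}+\rho_j).\tag{2}$$
In Variant U no earlier $\rho_l$ appears, since each regular step is followed by an accelerating step. Now $t_i\ge r(j)$ and $\nu_i\ge\nu(j)$. The result follows from Lemma 1, from $g_{j+1}=\sum_iv_{i,j+1}d_{i,j+1}$, and from $\|g_{j+1}\|\ge\mu e_{j+1}$. ∎

Lemma 2 also gives
$$C_{j+1}-C_j=O(e_{r(j-1)}).\tag{3}$$
Call $\hat C=[\hat c_1,\dots,\hat c_q]$ a *conjugate basis* if $\hat c_i=u_i/(u_i'Gu_i)$, where the $u_i$ are unit vectors with $u_i'Gu_k=0$ for $i\ne k$. Then $G^{-1}=\sum_k\hat c_ku_k'$, and every step leaves $(0,\hat C)$ fixed.

If $x_j\to0$, Theorem 1 shows that $\sum e_j<\infty$. By (3), $C_j$ converges. Its limit is a conjugate basis, because $w_{ij}\to0$.

## 5. The Possible Rates of Convergence

In this section and the next, $J$ is nonresonant. Theorem 1 leads to the recursion
$$A_{j+1}=A_{r(j)}+A_{\nu(j)}.\tag{4}$$
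Call $r(j)$ and $\nu(j)$ the *parents* of $j+1$. The *descendants* of $l$ are $l$ itself and, recursively, all indices having a descendant of $l$ as a parent.

**LEMMA 3.** (a) *Equation (4) has a positive, strictly increasing solution on $\mathbb Z$ with $A_{j+L}=\Lambda A_j$ for some $\Lambda>1$.*

(b) *There is $N$ such that, for every $l$, all indices $j\ge l+N$ are descendants of $l$.*

*Proof.* (a) Consider the vectors satisfying
$$0\le A_{-W}\le\dots\le A_0=A_{r(-1)}+A_{\nu(-1)}=1.$$
They form a nonempty compact convex set. Since $r$ and $\nu$ are nondecreasing, (4) extends each of them to a nondecreasing sequence. Shifting by $L$ and dividing by $A_L$ maps the set continuously into itself. A fixed point, given by Brouwer's theorem, extends to a positive nondecreasing solution on $\mathbb Z$ with $A_{j+L}=\Lambda A_j$.

Put $\Delta_j=A_{j+1}-A_j$. If $j\notin J$, then $\Delta_j=A_{r(j)}>0$. If $j\in J$, let $t=r(j-1)$ be the previous use of the same column. Then
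$$\Delta_j=(A_{r(j)}-A_t)+(A_{\nu(j)}-A_{\nu(j-1)})\ge\Delta_t.$$
If $t+1\notin J$, then $r(j)\ge t+2$. If $t+1,\dots,t+q\in J$, then $\nu(j-1)=t+1$ and $\nu(j)=t+2$. In either case $\Delta_j\ge\Delta_{t+1}$.

Suppose that $\Delta_j=0$ at one use of a column. Then $\Delta$ vanishes at all earlier uses, and by periodicity at all uses. The column is free, so $\Delta_{t+1}=0$ for one of its uses $t$. Step $t+1$ must be regular, and it uses the next column.

Repeating this argument, we find that $\Delta$ vanishes on $J$. Then no regular step is followed by an accelerating step. So $J=\mathbb Z$ and $A$ is constant, contrary to (4). Hence $A$ is strictly increasing and $\Lambda>1$.

(b) By periodicity it suffices to find $N$ for each $l$ separately. If $J=\mathbb Z$, then $l$ is a parent of $l+q-1$ and $l+q$. The claim follows because $q-1$ and $q$ are coprime.

Let $J\ne\mathbb Z$. If $a\notin J$, then $a\le\nu(j)\le j$ for $j\ge a$. By induction, every index after $a$ is a descendant of $a$. It remains to show that a regular index $l$, using column $i$, has an accelerating descendant.

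All later uses of column $i$ are descendants of $l$. Consider the preceding column in the rotation. If one of its uses $t$ is followed by an accelerating step, take $t$ large. Then $r(t)$ uses column $i$, so $t+1$ is the required descendant.

Otherwise, by freeness, some large use $t$ is followed by $q$ regular steps. Then $t+1=\nu(t+q-1)$ uses column $i$, so $t+q$ is a descendant that uses the preceding column. We repeat the argument from it. Some column is followed by an accelerating step, so the first case occurs within $q$ repetitions. ∎

We fix such a sequence $A$, using the following explicit choices in two cases. For $J=\mathbb Z$, take $A_j=\lambda^j$, where $\lambda>1$ and $\lambda^q=\lambda+1$. For the alternating mixture $J=2\mathbb Z$, equation (4) reads
$$A_{2k+1}=A_{2k-2q+2}+A_{2k-1},\qquad A_{2k+2}=A_{2k-2q+2}+A_{2k+1}.$$
It is solved by
$$A_{2k}=\Lambda^k,\qquad A_{2k+1}=\Lambda^{k+1}(1-\Lambda^{-q}),\qquad(\Lambda-1)(\Lambda^q-1)=\Lambda.\tag{5}$$
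The function $(1-1/\Lambda)(\Lambda^q-1)$ increases from $0$ on $[1,\infty)$ and exceeds $1$ at $\Lambda=2$. So there is exactly one root $\Lambda>1$, and it is less than $2$. For even $j$ we have $A_{j+1}-A_j=(\Lambda-1)A_{j-2q}$, and therefore
$$A_j+A_{j-2q}-A_{j+1}=(2-\Lambda)A_{j-2q}>0.\tag{6}$$

The next lemma shows that a one-sided form of (4) already forces regular growth.

**LEMMA 4.** *Suppose that $0<a_j\le\infty$ and $a_{j+1}\ge a_{r(j)}+a_{\nu(j)}$ for all large $j$. For the alternating mixture and even $j$, the inequality $a_{j+1}\ge a_j+a_{j-2q}$ is allowed instead. Then $a_j/A_j$ tends to a limit in $(0,\infty]$.*

*Proof.* Put $y_j=a_j/A_j$ and $M_j=\min\{y_{j-W},\dots,y_j\}$. By (4) and (6), $M_j$ is eventually positive and nondecreasing. If $M_j\to\infty$, we are done. Otherwise let $c$ be its limit.

Choose $\theta\in(0,1)$ below all the ratios $A_{r(j)}/A_{j+1}$. In the alternating case, take it also below $(A_j+A_{j-2q})/A_{j+1}-1$ for even $j$. Fix a large $l$, and put
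$$b_j=\min\{y_j-M_l,\ M_l\}\ge0\qquad(j\ge l-W).$$
Either of the allowed inequalities gives
$$b_{j+1}\ge\theta\max\{b_{r(j)},b_{\nu(j)}\}\qquad(j\ge l).$$
By Lemma 3(b),
$$M_{l+N+W}-M_l\ge\theta^{N+W}\min\{y_l-M_l,\ M_l\}.$$
The left side tends to zero as $l\to\infty$, while $M_l\to c>0$. Hence $y_l\to c$. ∎

**THEOREM 2.** *Let Assumption I hold, let $J$ be nonresonant, and suppose that $x_j\to0$. Then*
$$c=\lim_{j\to\infty}A_j^{-1}\log(1/e_j)\tag{7}$$
*exists in $(0,\infty]$. If $c<\infty$, the run is one-step superlinear and*
$$\frac{\log e_{j+1}}{\log e_j}-\frac{A_{j+1}}{A_j}\to0.\tag{8}$$

*Proof.* By Theorem 1, Lemma 4 applies to $a_j=-\log(Ke_j)$. The last assertions follow because $A_{j+1}/A_j$ is periodic and greater than one. ∎

Thus a convergent run of a nonresonant mixture can fail to be one-step superlinear only by being exceptionally fast.

## 6. The Rate from Almost Every Starting Pair

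Assumption II is in force in this section. Our aim is to show that $c=\infty$ is rare. For a conjugate basis with unit vectors $u_i$, define
$$\tau_{ik}=\frac{T(u_i,u_i,u_k)}{2\,u_i'Gu_i}\quad(k\ne i),\qquad\tau_{ii}=\tfrac12T(u_i,u_i,G^{-1}u_i).$$
The basis is *nondegenerate* if all these numbers are nonzero. Given the basis, let $\alpha_l$ be the distance from $x_l/e_l$ to the line spanned by $u_{m(l)}$. We set $\alpha_l=0$ if $e_l=0$.

We first find the leading term in Theorem 1.

**LEMMA 5.** *Let $\hat C$ be a conjugate basis. Write $r=r(j)$, $\nu=\nu(j)$, $i=m(r)$, and $k=m(\nu)$. Suppose that $0<\varepsilon\le\frac12$ and*
$$e_l\le\varepsilon,\quad e_{l+1}\le\varepsilon e_l,\quad\|C_l-\hat C\|\le\varepsilon\quad(r\le l\le j),\qquad\rho_j\le\varepsilon e_re_\nu.\tag{9}$$
*Then*
$$\alpha_{j+1}e_{j+1}=O(\varepsilon e_re_\nu),\tag{10}$$
$$e_{j+1}=\big(|\tau_{ik}|+O(\varepsilon+\alpha_\nu)\big)e_re_\nu.\tag{11}$$

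*Proof.* Every column other than $i$ has been used after step $r$. By (2) and (9), its component of $g_{j+1}$ is $O(\varepsilon e_re_\nu)$. Also,
$$d_{i,j+1}=G_rp_r=Gu_i+O(\varepsilon),\qquad x_{j+1}=G^{-1}g_{j+1}+O(e_{j+1}^2).$$
In the sum (2) for column $i$, the terms with $l>\nu$ are $O(\varepsilon e_re_\nu)$. Consequently
$$x_{j+1}=-(w_{i\nu}'h_\nu)\,u_i+O(\varepsilon e_re_\nu).\tag{12}$$
Since $m(j+1)=i$, this proves (10).

Step $r$ is regular and $e_{r+1}\le\varepsilon e_r$. Thus $x_r=\sigma u_i+O(\varepsilon e_r)$ with $|\sigma|=e_r$. Define the vector $y$ by $y'u=\frac12\sigma T(u_i,u_i,u)$ for all $u$. Taylor's formula gives
$$(G_r-G_l)p_r=y+O(\varepsilon e_r)\qquad(r<l\le j).$$
Put $\gamma=u_i'Gu_i$. Then (1) becomes
$$\gamma w_{i\nu}=-y+G\hat\xi-(u_i'\hat\xi)Gu_i+O(\varepsilon e_r),\qquad\hat\xi=\sum_s(y'u_s)\hat c_s,$$
where $s$ runs over the columns used strictly between steps $r$ and $\nu$.

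If $k\ne i$, column $k$ is not among these. Conjugacy then gives $\gamma w_{i\nu}'u_k=-y'u_k+O(\varepsilon e_r)$.

If $k=i$, all columns other than $i$ occur, so $\hat\xi=G^{-1}y-(y'u_i)\hat c_i$. In this case
$$\gamma w_{i\nu}'u_i=-y'u_i-\gamma u_i'\hat\xi+O(\varepsilon e_r)=-\gamma\,y'G^{-1}u_i+O(\varepsilon e_r).$$

In both cases $w_{i\nu}'u_k=-\sigma\tau_{ik}+O(\varepsilon e_r)$. Finally, $h_\nu=\pm e_\nu u_k+O((\varepsilon+\alpha_\nu)e_\nu)$. Substitution in (12) proves (11). ∎

**LEMMA 6.** *A nondegenerate conjugate basis exists.*

*Proof.* The positively oriented $G$-orthonormal bases form a connected analytic manifold. The numerators of the $\tau_{ik}$ are homogeneous, so it suffices to show that none of them vanishes identically on this manifold.

Suppose that $T(u,u,\bar u)=0$ whenever $\bar u'Gu=0$. Then the cubic form $T(u,u,u)$ is constant on the connected ellipsoid $u'Gu=1$. It is odd, so it vanishes.

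Suppose that $T(u,u,G^{-1}u)=0$ for all $u$. Then the cubic form is constant along the solutions of $\dot u=-G^{-1}u$. These tend to zero, so again the form vanishes. Both conclusions contradict $T\ne0$. ∎

We can now construct one run that is not exceptionally fast.

**LEMMA 7.** *Let $\hat C$ be nondegenerate. Every neighborhood of $(0,\hat C)$ contains an entire run with $x_j\to0$ and $c<\infty$.*

*Proof.* We use a prepared run. Put $B_j=2q+j$ for $-q\le j\le-1$. Continue by $B_{j+1}=B_{r(j)}+B_{\nu(j)}$, so that $B_0=2q+1$. The formulas for $\Delta_j$ in Lemma 3 show inductively that these integers increase strictly.

Comparison with (4) gives $B_j=O(A_j)$. By Lemma 4, $B_j/A_j$ has a finite positive limit. Hence $B_{j+1}\ge(1+\theta)B_j$ for all $j$, for some $\theta\in(0,1)$. For Variant U, inequality (6) lets us decrease $\theta$ and start the unit stepsizes so late that
$$B_j+B_{j-2q}\ge(1+\theta)B_{j+1}$$
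at every regular step that uses them.

Start from $C_{-q}=\hat C$ and $x_{-q}=\sum_{i=1}^q\delta^{q+i-1}u_i$, with $\delta>0$ small. By smooth dependence on the starting point, $C_j=\hat C+O(\delta^q)$ and $G_j=G+O(\delta^q)$ for $j\le0$. Each of the first $q$ steps therefore removes one term of the sum, up to $O(\delta^{2q})$. Thus $e_j/\delta^{B_j}\to1$ and $\alpha_j\to0$ as $\delta\to0$, for $-q\le j\le-1$.

Choose $R>1$ so that $1/R\le|\tau_{ik}|/2$ and $2|\tau_{ik}|\le R$ for all $i,k$. We claim that, for a small fixed $\alpha>0$ and all sufficiently small $\delta$,
$$R^{1-B_l}\le e_l/\delta^{B_l}\le R^{B_l-1},\qquad\alpha_l\le\alpha\tag{13}$$
for every $l\ge-q$. This is known for $l<0$. Assume it for $l\le j$, where $j\ge-1$, and take $\delta^\theta R^3<1$.

If step $j$ is regular with unit stepsize, then
$$\frac{\rho_j}{e_{r(j)}e_{\nu(j)}}\le\frac{(\delta R)^{(1+\theta)B_{j+1}}}{(\delta/R)^{B_{j+1}}}\le(\delta^\theta R^3)^{B_{j+1}}.$$
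In all cases Theorem 1 therefore gives $e_{j+1}\le K(\delta R)^{B_{j+1}}$, where we take $K\ge1$. It follows that
$$e_{l+1}/e_l\le K(\delta^\theta R^3)^{B_l}\qquad(l\le j).$$
By (3), $\|C_l-\hat C\|=O\big(\sum_s(\delta R)^{B_s}\big)=O(\delta)$ for $l\le j$. Hence (9) holds with $\varepsilon=O(\delta^\theta)$, uniformly in $j$.

Choose first $\alpha$ and then $\delta$ small, independently of $j$. Then (11) gives
$$1/R\le e_{j+1}/(e_{r(j)}e_{\nu(j)})\le R,$$
and (10) gives $\alpha_{j+1}\le\alpha$. Multiplying the bounds (13) for the two parents proves (13) for $j+1$.

The run stays within $O(\delta)$ of $(0,\hat C)$, converges, and satisfies $\log(1/e_j)=O(A_j)$. Its tail from a sufficiently large multiple of $W$ is the required run. ∎

Let $\Omega$ be the set of starting pairs for which $x_j\to0$. It contains every pair with $x_0=0$. To pass from one run to almost all runs, we allow complex starting pairs.

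**LEMMA 8.** *Each point of $\Omega$ is the center of a complex ball on which all the $x_j$ extend holomorphically, are uniformly bounded, and tend to zero. The set $\Omega$ is open, and $\lim C_j$ is real analytic on it. If $\hat C$ is a conjugate basis, runs starting sufficiently close to $(0,\hat C)$ remain in any prescribed neighborhood of it. These statements also hold for resonant mixtures.*

*Proof.* Each step is a real analytic map of $(x,C)$. For the line search this follows from the implicit function theorem. Let $\Psi$ be the composition of the first $N=2W$ steps. It fixes $(0,\hat C)$, and the state after $kN$ steps is given by $\Psi^k$.

For real starting pairs near $(0,\hat C)$, Lemma 1, Theorem 1 and (3) give
$$\|x_j\|\le K\|x_0\|\ \ (j\le N),\qquad\|x_N\|\le K\|x_0\|^2,\qquad\|C_{2N}-C_N\|\le K\|x_0\|.\tag{14}$$
These inequalities say that certain power series in $(x_0,C_0-\hat C)$ have no terms of degree less than one, or less than two, in $x_0$. They therefore hold, with a larger $K$, on a small complex ball $\mathcal B$ about $(0,\hat C)$. We may assume that $K\|x_0\|\le\frac12$ on $\mathcal B$.

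Let $\omega=(x_0,C_0)$. As long as $\omega,\Psi\omega,\dots,\Psi^k\omega$ lie in $\mathcal B$, the $x$-component is at least halved by each application of $\Psi$. The $C$-components of $\Psi\omega,\dots,\Psi^{k+1}\omega$ then move by at most $2K\|x_0\|$ in total.

Since $\Psi$ is continuous, induction shows that all iterates stay in $\mathcal B$ when $\omega$ is close enough to the center. They converge uniformly there. This proves the assertions near $(0,\hat C)$, because $\mathcal B$ can be taken arbitrarily small.

The run from any point of $\Omega$ tends to some $(0,\hat C)$. Composing with the holomorphic extensions of finitely many steps completes the proof. ∎

Let $\Omega_0$ be the union of the connected components of $\Omega$ that contain pairs with $x_0=0$. Given a compact set of nonsingular matrices $C_0$, it contains all pairs $(x_0,C_0)$ with $x_0$ sufficiently small.

**THEOREM 3.** *Let Assumption II hold. Consider a nonresonant mixture with exact regular steps, or Variant U. For almost every starting pair in $\Omega_0$, the following statements hold.*

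(a) *The limit $c$ in (7) is finite. Thus the run is one-step superlinear and satisfies (8).*

(b) *The basis $\hat C=\lim C_j$ is nondegenerate. With respect to this basis, $\alpha_j\to0$ and*
$$\frac{e_{j+1}}{e_{r(j)}e_{\nu(j)}}-\big|\tau_{m(r(j)),\,m(\nu(j))}\big|\to0.$$

*Proof.* We use three standard facts [5], [10].

- If $f$ is a holomorphic vector function, then $\log\|f\|$ is plurisubharmonic.
- On a connected open set, a decreasing limit of plurisubharmonic functions is either identically $-\infty$, or plurisubharmonic and finite on a dense set.
- A subharmonic function on a disc, if not identically $-\infty$, is finite at almost every point of each diameter.

The set $\Omega_0$ has two components, distinguished by the sign of $\det C_0$. Changing the sign of one column exchanges them and leaves the points $x_j$ unchanged. So it suffices to treat one component. By Lemmas 6–8, one of them contains a pair $\omega_*$ with $c<\infty$ and a nondegenerate limiting basis.

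(a) Suppose that $c=\infty$ on a subset of this component of positive measure. By Egorov's theorem, $A_j^{-1}\log e_j\to-\infty$ uniformly on a set $S$ of positive measure. We may take $S$ inside one ball from Lemma 8.

Join the center of that ball to $\omega_*$ by a path in $\Omega_0$. Cover the path by finitely many such balls, including that one, and let $V$ be their connected union. The extensions of $x_j$ agree on overlaps, since each overlap is convex and contains a real open set. Thus the $x_j$ are holomorphic on $V$, with $\|x_j\|\le M$ for some $M$.

The functions
$$\varphi_j=A_j^{-1}\log(\|x_j\|/M)$$
are plurisubharmonic and nonpositive on $V$, and $\inf_j\varphi_j(\omega_*)>-\infty$. Choose $j_k$ so that $\varphi_{j_k}\le-2^k$ on $S$, and put
$$\varphi=\sum_{k\ge1}2^{-k}\varphi_{j_k}.$$
Then $\varphi$ is plurisubharmonic, finite at $\omega_*$, and equal to $-\infty$ on $S$.

Take any polydisc in $V$ with real center. It contains a point where $\varphi$ is finite. By the third fact, $\varphi$ remains finite when the first coordinate of this point is replaced by almost any real value in its range. For each such value the same holds for the second coordinate, and so on. By Fubini's theorem, $\varphi$ is finite at almost every real point of $V$. This contradicts the choice of $S$.

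(b) The product of the $\tau_{ik}$ for the limiting basis is real analytic on the component and nonzero at $\omega_*$. It is therefore nonzero almost everywhere.

Let $c<\infty$. By (3), (6) and (7), there is $\theta>0$ such that (9) holds with $\varepsilon=\exp(-\theta A_j)$ for all large $j$. By (4) and (7),
$$e_{r(j)}e_{\nu(j)}/e_{j+1}=\exp(o(A_j)).$$
So (10) gives $\alpha_j\to0$, and (11) gives the stated limit. ∎

## 7. Two Special Mixtures

Without acceleration, Lemma 1 shows that $\Omega_0$ consists of all starting pairs. Theorem 3 then becomes a global statement.

**THEOREM 4.** *Let Assumption II hold, and let every step be a regular step with exact line search. Let $\lambda>1$ satisfy $\lambda^q=\lambda+1$. Then, for almost every starting pair,*
$$\frac{e_{j+1}}{e_j}\to0,\qquad\frac{\log e_{j+1}}{\log e_j}\to\lambda,$$
*and*
$$e_{j+q}=\left(\frac{|T(p_j,p_j,p_{j+1})|}{2\,p_j'Gp_j}+o(1)\right)e_je_{j+1}.$$
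*The coefficient is bounded away from zero for large $j$.*

*Proof.* Apply Theorem 3 with $r(j)=j-q+1$, $\nu(j)=j-q+2$, and $A_j=\lambda^j$. Note that $p_j-u_{m(j)}\to0$. ∎

The search directions here converge to $q$ fixed directions used in rotation. Each search is nevertheless superlinear, because the error aligns itself with the direction that is due next.

*Remark.* The exceptional starting pairs cannot be ignored. Let $q\ge3$, and let $F$ be the sum of a function of the first $q-1$ variables and half the square of the last. Start with the last variable zero and with $C_0$ block diagonal. Then every $q$th step has length zero. The condition $T\neq0$ cannot simply be omitted either, since the method terminates on quadratics.

For the alternating mixture, the inequality in the next theorem is the hypothesis of Theorem 6 of [2].

**THEOREM 5.** *Let Assumption II hold, and let $J=2\mathbb Z$, with exact regular steps or with unit stepsizes. Let $\Lambda>1$ satisfy $(\Lambda-1)(\Lambda^q-1)=\Lambda$. For almost every starting pair in $\Omega_0$, the run is one-step superlinear. Its regular steps have order $\Lambda(1-\Lambda^{-q})$, and its accelerating steps have order $(1-\Lambda^{-q})^{-1}$. Moreover, for some $\epsilon>0$ depending on the run,*
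$$e_{j+1}/e_j\ge\epsilon\,e_{j-2q+1}\qquad\text{for all odd }j\ge2q-1.$$

*Proof.* The orders follow from (5) and Theorem 3(a). For odd $j$ we have $r(j)=j-2q+1$ and $\nu(j)=j$. Since no $e_j$ vanishes, the inequality follows from Theorem 3(b). ∎

Table 1 gives rounded values. They are orders per iteration and do not account for the cost of a line search.

TABLE 1. *Orders of a single step*

| $q$ | No acceleration | Alternation, regular step | Alternation, accelerating step |
|---|---|---|---|
| 2 | 1.618 | 1.247 | 1.445 |
| 3 | 1.325 | 1.148 | 1.359 |
| 4 | 1.221 | 1.102 | 1.305 |
| 5 | 1.167 | 1.077 | 1.267 |

## 8. Resonant Mixtures

We finally show that nonresonance is necessary in Theorem 3. A column that is not free inherits its error ratio from its previous use, multiplied by a factor that can be made larger than one.

**THEOREM 6.** *Let $J$ be resonant, with exact regular steps. There is a function $F$ satisfying Assumption II with the following property. Every neighborhood of $(0,I)$ contains a nonempty open subset of $\Omega_0$ on which $e_j\ne0$ for all $j$ and*
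$$\limsup_{j\to\infty}e_{j+1}/e_j>0.$$

*Proof.* Let $i$ be a column that is not free, and let $i^+$ be the next column. Let $b\in E^q$ have $b_{i^+}=2$ and all other entries equal to $1$. Take
$$F(x)=\tfrac12\|x\|^2+\kappa\,\big(b'x-\sin(b'x)\big),\qquad0<\kappa<\|b\|^{-2}.$$
Assumption II holds, and $G=I$. Moreover $G_j=I+\theta_jbb'$, where $\theta_j$ is the mean of $\kappa\sin s$ between $b'x_{j+1}$ and $b'x_j$. By Lemma 8 we may confine ourselves to runs that stay within a small distance $\varepsilon$ of $(0,I)$.

We first arrange that no cancellation occurs in (2). Call the index $j$ *positive* if $v_{kj}>0$ for all $k$, apart from the component set to zero by step $j-1$ if that step was regular. At a positive index, $h_j$ is a nonzero combination of the $c_{kj}$ with nonnegative coefficients. In particular, $b'h_j>0$.

Suppose that all indices of the run from $j-W$ to $j$ are positive. Then $\theta_l$ decreases strictly over this range. Put
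$$\Theta_{kj}=\theta_{t(k,j)}-\theta_j>0,$$
with $\Theta_{kj}=\infty$ if column $k$ has not yet been used. We claim that, for every used column $k$ and every column $s$,
$$-w_{kj}'c_{sj}=(1+O(\varepsilon))\,b_kb_s\min\{\Theta_{kj},\Theta_{sj}\}.\tag{15}$$

In (1) we have $\xi=O(\Theta_{kj})$, and $\xi$ is a combination of the columns used after $t(k,j)$. Suppose that $s$ is not one of these columns. After multiplication by $c_{sj}'$, every term of (1) that involves $\xi$ is $O(\varepsilon\Theta_{kj})$, and the first term gives (15). If $s$ is one of them, then
$$w_{kj}'c_{sj}=c_{sj}'G_jc_{kj}=w_{sj}'c_{kj},$$
and the previous case applies with $k$ and $s$ exchanged. This proves (15).

By (15) and Lemma 2(c), every column used before step $j$ satisfies the positivity requirement at $j+1$.

Now take the prepared run from $C_{-q}=I$ and $x_{-q}=\delta(1,\dots,1)'$, with $\delta>0$ small. The components belonging to columns not yet used are $\delta+O(\delta^2)>0$. By induction, all indices of this run are positive. Its pair $(x_0,C_0)$ tends to $(0,I)$ as $\delta\to0$.

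Positivity of the indices $1,\dots,W+1$ is an open condition on the starting pair. The same induction therefore shows that all indices $j\ge1$ are positive for every starting pair near $(x_0,C_0)$. In particular, $e_j\neq0$ on these runs.

Suppose that $e_{j+1}/e_j\to0$ on one of them. Then $x_l=e_lp_l+o(e_l)$ at regular indices $l$. For large regular $l$ this gives
$$\theta_l=(1+O(\varepsilon))\tfrac12\kappa\,b_{m(l)}e_l,\qquad v_{m(l),l}=(1+O(\varepsilon))e_l.\tag{16}$$
At every index, $\theta_l=O(e_l)$.

Let $t<j$ be large successive uses of column $i$. Since this column is not free, steps $t+1$ and $j+1$ are regular and use column $i^+$. Also, the last accelerating index $a$ before $j$ satisfies $a>t+1$. For $a\le l<j$, (16) yields
$$\Theta_{i^+l}/\Theta_{il}=(1+O(\varepsilon))\,2e_{t+1}/e_t.$$
Because $\Theta_{i^+l}\le\Theta_{il}$, we have for every $s$
$$\min\{\Theta_{i^+l},\Theta_{sl}\}\ge\frac{\Theta_{i^+l}}{\Theta_{il}}\min\{\Theta_{il},\Theta_{sl}\}.$$
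The coefficients of $h_l$ are nonnegative and $b_{i^+}=2b_i$. Hence (15) gives
$$-w_{i^+l}'h_l\ge(4-O(\varepsilon))\frac{e_{t+1}}{e_t}\,(-w_{il}'h_l).$$
Summing over $a\le l<j$ and using Lemma 2(c), we obtain
$$v_{i^+,j+1}\ge v_{i^+,j}\ge(4-O(\varepsilon))\frac{e_{t+1}}{e_t}\,v_{ij}.$$
For sufficiently small $\varepsilon$, (16) turns this into
$$e_{j+1}/e_j\ge2\,e_{t+1}/e_t.$$
These positive ratios at least double from each late use of column $i$ to the next. This contradicts the assumption that they tend to zero. ∎

For the function in this proof, the unaccelerated method is one-step superlinear from almost every starting pair, by Theorem 4. Inserting one accelerating step after every $q$ regular steps destroys this property on an open set.
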